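# Second-Order Rates for Sampling From a Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in sampler for the Schrödinger bridge draws $n$ points from each marginal, samples a pair from their entropic optimal transport plan, and connects the pair by a Brownian bridge. Stromme (2023a) bounded its relative entropy error by the bias of the empirical transport cost. This gives the rate $n^{-1/2}$ for subGaussian marginals, and $n^{-1}$ under stronger assumptions. We show that the error is a second-order quantity. When the population plan has a spectral gap, we prove a dimension-free, finite-sample bound that reaches the rate $n^{-2}$ and has the correct exponent whenever the rate is slower. We also determine the worst-case exponent over subGaussian marginals at every regularization. It always exceeds $1/2$, and it has two phase transitions.

## 1 INTRODUCTION

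Trajectory reconstruction and generative modeling both call for random paths whose endpoints follow prescribed laws $\mu$ and $\nu$. These laws are usually available only through samples, so the endpoints are coupled batch by batch. This paper determines how the resulting error depends on the batch size.

### 1.1 Entropic Optimal Transport

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments, let $\Pi(\mu,\nu)$ be their set of couplings, and fix $\eta>0$. The entropic optimal transport (OT) problem is

$$S_\star=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi\|x-y\|^2+\frac1\eta\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).$$

Call its minimizer $\pi_\star$. The Schrödinger bridge $D_\star$ is the law of a Brownian bridge with diffusion $1/(2\eta)$ whose endpoints are drawn from $\pi_\star$ (Léonard, 2014).

### 1.2 The Plug-In Sampler

Replace $\mu,\nu$ by the empirical measures of independent samples of size $n$, and write $\hat S_n,\hat\pi_n$ for the resulting value and plan. Let $\hat D_n$ be the law, averaged over the samples, of a Brownian bridge with endpoints drawn from $\hat\pi_n$. The main theorem of Stromme (2023a) is

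$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\le\eta\,\mathbb E[\hat S_n-S_\star].\tag{1.1}$$

Its proof moves the average over samples outside the divergence. Fluctuations of $\hat\pi_n$ are therefore counted as error even when they cancel in $\hat D_n$.

### 1.3 Contributions

Theorem 3 replaces (1.1) with a bound that keeps this cancellation. Its main consequences are as follows.

- For every nontrivial pair of compactly supported marginals, the error is of exact order $n^{-2}$. If $\mu$ has a density bounded above and below on a convex body, the error is at most $C\eta^{2d+13}/n^2$ for $\eta\ge1$.
- Under a spectral gap and a mild tail condition, the exponent of convergence, up to the value $2$, is determined by the integrability of $d\pi_\star/d(\mu\otimes\nu)$. This settles the exponent for all nondegenerate Gaussian marginals.

Theorem 7 then assumes only that the marginals are $\sigma^2$-subGaussian, the setting of the original $n^{-1/2}$ bound. With $\kappa=4\eta\sigma^2$, the worst-case error is $n^{-\alpha(\kappa)+o(1)}$, where

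$$\alpha(\kappa)=\begin{cases}2,&\kappa\le 2/3,\\ 2/\kappa-1,&2/3\le\kappa\le1,\\ 1/2+1/(2\kappa),&\kappa\ge1.\end{cases}\tag{1.2}$$

### 1.4 Related Work

Each bias bound yields a sampling bound through (1.1). Mena and Niles-Weed (2019) give $n^{-1/2}$ for subGaussian marginals. For compact supports, Rigollet and Stromme (2022) and del Barrio et al. (2022) give $n^{-1}$ with constants exponential in $\eta$. Stromme (2023b) obtains polynomial constants on manifolds. The result of González-Sanz, Nutz and Stromme (2026) gives the sampling bound $C\eta^{4d+3}/n$ when both densities are bounded above and below on convex bodies. None of these bounds decays faster than $1/n$.

Estimating the plan from a single sample is a related problem, in which fluctuations do count. Leung, Okada and Wong (2026) find its minimax Hellinger rate when $\eta\gtrsim\log n$, and Gonzalez and Mena (2026) treat one discrete and one subGaussian marginal. Averaged batch plans without regularization are studied by Boïté, Delon and Nadjahi (2026) and Jeon (2026).

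Our proof uses the linearized Schrödinger system, familiar from the limit theorems of Harchaoui, Liu and Pal (2020) and González-Sanz, Loubes and Niles-Weed (2022). Controlling potentials by marginal errors follows Rigollet and Stromme (2022). Empirical Poincaré inequalities and covering bounds for the density appear in Stromme (2023b). We also use two standard devices from Markov chain theory: the Stroock–Varopoulos inequality and canonical paths.

## 2 PRELIMINARIES

### 2.1 Notation and Definitions

Throughout, $n\ge3$, and $\lesssim$ hides numerical constants. The samples are $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$. Averages over them are written $\hat\mu(\cdot)$ and $\hat\nu(\cdot)$. For a function $F(x,y)$, put $\int F=\int F\,d(\mu\otimes\nu)$ and $F_{ij}=F(x_i,y_j)$. For a matrix $M$, put $\langle M\rangle=n^{-2}\sum_{i,j}M_{ij}$, with operations inside the brackets taken entrywise. The function $\chi$ clips a real number to $[-1,1]$.

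### 2.2 Duality for Entropic Optimal Transport

The density of $\pi_\star$ with respect to $\mu\otimes\nu$ is $p(x,y)=e^{2\eta\,x\cdot y-\varphi(x)-\psi(y)}$, with $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ (Nutz, 2022). After discarding null sets,

$$\nu(p(x,\cdot))=\mu(p(\cdot,y))=1\quad\text{for all }x,y.\tag{2.1}$$

The plan $\hat\pi_n$ gives the pair $(i,j)$ mass $P_{ij}/n^2$. Here $P_{ij}=p_{ij}e^{a_i+b_j}$, and every row and column of $P$ has average one. The vectors $a,b$ maximize

$$\hat\mu(a)+\hat\nu(b)-\langle p_{ij}e^{a_i+b_j}\rangle+1.\tag{2.2}$$

### 2.3 Background on the Sampler

Let $\tilde\pi_n=\mathbb E\hat\pi_n\in\Pi(\mu,\nu)$ and $r=d\tilde\pi_n/d\pi_\star$. By exchangeability, as in Stromme (2023a, Proposition 9),

$$p(x,y)\,r(x,y)=\mathbb E[P_{11}\mid x_1=x,\ y_1=y]\le n.\tag{2.3}$$

Given their endpoints, $\hat D_n$ and $D_\star$ agree. Their relative entropy and squared Hellinger distance are thus

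$$\mathrm{KL}_n=\pi_\star(r\log r-r+1),\qquad H_n^2=\pi_\star\big((\sqrt r-1)^2\big)\le \mathrm{KL}_n.$$

### 2.4 Previous Results

Besides the classical inequalities of Bernstein, Rosenthal and Riesz–Thorin, we use two concentration results.

**Lemma 1** (Oliveira, 2010, Lemma 1 and the remark following it). *Let $Y_1,\dots,Y_n$ be iid in a separable Hilbert space, with $\|Y_1\|^2\le M$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. For $0<t\le1$,*

$$\mathbb P\Big(\Big\|\frac1n\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\ge t\Big)\le4n^2e^{-nt^2/(24M)}.$$

A law is $\sigma^2$-subGaussian if $\mathbb Ee^{v\cdot(x-\mathbb Ex)}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

**Lemma 2** (Kearns and Saul, 1998). *For $0<t\le1/4$, the Bernoulli$(t)$ law is subGaussian with $\sigma^2=\frac{1-2t}{2\log((1-t)/t)}\le\frac1{2\log(1/t)}$.*

### 2.5 Assumptions

The following conditions are imposed only where stated.

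**(G)** For some $\lambda\in(0,1]$, all centered $f\in L^2(\mu)$ and $g\in L^2(\nu)$ satisfy $\pi_\star(f(x)g(y))\le(1-\lambda)\|f\|_2\|g\|_2$.

**(T)** For some $B\ge1$, every $\gamma\in\Pi(\mu,\nu)$ satisfies $\gamma(p^{-1/B})\le3$.

The spectral gap condition (G) says that the maximal correlation of $\pi_\star$ is less than one. The tail condition (T) holds for all subGaussian marginals, as shown in Section 6.

## 3 MAIN RESULTS

### 3.1 A Second-Order Bound

**Theorem 3.** *There is a numerical constant $c_0\in(0,1]$ with the following property. Assume (G), and put*

$$m=\frac{c_0\lambda^2n}{\log n},\qquad\Psi=\frac{\pi_\star((p\wedge m)^2)}{n^2},\qquad\tau=\pi_\star(p>m).$$

*Then $H_n^2\lesssim\lambda^{-6}\Psi+\lambda^{-1}\tau$. If (T) also holds, then*

$$\mathrm{KL}(\hat D_n\,\|\,D_\star)\lesssim B\big(\lambda^{-6}\Psi+\lambda^{-1}\tau\log n\big).$$

The proof uses only that $p$ is positive and satisfies (2.1). It therefore covers any reference process whose Schrödinger plan has a positive density of Gibbs form, provided the sampler uses the cost and bridges of that process. Stromme (2023a) raised the question of such an extension.

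The next result shows that a tail term and an $n^{-2}$ term are both needed.

**Proposition 4.** *We always have $H_n^2\ge\pi_\star(p>2n)/12$. If $\int p^2$ and $\int p^{-1}$ are finite, then*

$$\liminf_{n\to\infty}n^2H_n^2\ge\frac{\big(\int(p-1)^2\big)^2}{16\int p^{-1}}.$$

**Corollary 5.** *Assume (G), (T) and $\int p^q<\infty$. With $C$ depending only on $q,\lambda,B$ and $\int p^q$,*

$$\mathrm{KL}_n\le Cn^{1-q}(\log n)^q\quad(1<q\le3),\qquad \mathrm{KL}_n\le Cn^{-2}\quad(q>3).$$

*Moreover, under (G) and (T) and for $0<s\le2$, we have $\mathrm{KL}_n\le n^{-s+o(1)}$ if and only if $\int p^q<\infty$ for all $q\in(1,1+s)$.*

**Corollary 6.**

*(a) If $\mu,\nu$ have compact supports and $\pi_\star\ne\mu\otimes\nu$, then $\mathrm{KL}_n=\Theta(n^{-2})$.*

*(b) Suppose that $\mu$ has a density bounded above and away from zero on a convex body, and that $\nu$ has compact support. Then $\mathrm{KL}_n\le C\eta^{2d+13}/n^2$ for all $\eta\ge1$ and $n\ge3$. The constant depends only on $\mu$ and the radius of the support of $\nu$.*

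*(c) Let $\mu,\nu$ be nondegenerate Gaussians, and let $\rho\in(0,1)$ be the largest canonical correlation of $\pi_\star$. Then $\mathrm{KL}_n=\Theta(n^{-2})$ if $\rho<1/2$, and $\mathrm{KL}_n=n^{-1/\rho+o(1)}$ if $\rho\ge1/2$.*

### 3.2 The Exact Exponent for SubGaussian Marginals

Let $\mathcal R_n$ be the supremum of $\mathrm{KL}_n$ over $\sigma^2$-subGaussian $\mu,\nu$ on $\mathbb R^d$ with finite entropy.

**Theorem 7.** *Fix $d,\sigma,\eta$, let $\kappa=4\eta\sigma^2$, and define $\alpha$ by (1.2). Then*

$$\mathcal R_n=n^{-\alpha(\kappa)+o(1)}.$$

*If $\kappa<2/3$, then $\mathcal R_n=\Theta(n^{-2})$. If $\kappa\ge1$, then for all $\delta\in(0,1]$ and $n\ge3$, with a numerical constant $C$,*

$$\mathcal R_n\le C_{d,\delta}\,(\kappa\log n)^{Cd}\;n^{-\frac12-\frac1{2(1+\delta)\kappa}}.\tag{3.1}$$

The prefactor in (3.1) is polynomial in $\eta$ and $\sigma$. We have not optimized its degree.

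## 4 PROOF OF THEOREM 3

We compare $P$ with an explicit matrix built from the linearized marginal equations. That matrix has second-order marginal errors, and its first-order fluctuations have mean zero. We state four lemmas, deduce the theorem, and then prove them.

**Lemma 8.** *Under (T),*

$$\mathrm{KL}_n\lesssim H_n^2+B\,\tilde\pi_n(r>16)\log n+Bn^{-3}\lesssim B(H_n^2\log n+n^{-3}).$$

Note that $\pi_\star(p>1/2)\ge1/2$. If $m<1/2$, then $\tau\ge1/2$, and the theorem follows from $H_n^2\le2$ and Lemma 8. So assume $m\ge1/2$.

We first truncate $p$ while preserving its marginals. With $\ell=(p-m)_+$, define

$$k(x,y)=\frac{p(x,y)\wedge m+\nu(\ell(x,\cdot))+\mu(\ell(\cdot,y))}{1+\int\ell},\qquad\varepsilon^2=\frac{\int k^3}{n^2}.$$

Then $k$ satisfies (2.1), and

$$0\le k\le5m,\qquad\int|k-p|\le4\tau,\qquad n^{-2}\le\varepsilon^2\lesssim\Psi.$$

The last bound uses $k\le p\wedge m+2$ and $\pi_\star((p\wedge m)^2)\ge1/8$. Put $\hat\tau=\langle|p-k|\rangle$, so that $\mathbb E\hat\tau\le4\tau$.

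The kernel $k$ keeps half of the gap. For arbitrary square-integrable $f,g$, condition (G) and Cauchy–Schwarz give $\pi_\star(fg)\le(1-\lambda)\|f\|_2\|g\|_2+\lambda\mu(f)\nu(g)$. If $f,g$ are centered with unit norm, then $\mu(f_\pm),\nu(g_\pm)\le1/2$, so

$$\int kfg=\frac{\int(p\wedge m)fg}{1+\int\ell}\le\pi_\star(f_+g_+)+\pi_\star(f_-g_-)\le1-\frac\lambda2.\tag{4.1}$$

**Lemma 9.** *For $c_0$ small enough, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\lesssim n^{-3}$ on which all row and column averages of $(k_{ij})$ are at most $2$, and*

$$\langle k_{ij}(u_i-v_j)^2\rangle\ge\frac\lambda8\big(\hat\mu(u^2)+\hat\nu(v^2)\big)\quad\text{for all }u,v\in\mathbb R^n\text{ with }\hat\mu(u)=0.$$

Call an $n\times n$ matrix *admissible* if it has rank one and entries in $[1/4,9/4]$. The all-ones matrix $\mathbf 1$ is an example. We measure the marginal errors of an admissible $W$ by

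$$\Xi_q(W)=\frac1n\sum_i\Big|\frac1n\sum_jk_{ij}W_{ij}-1\Big|^q+\frac1n\sum_j\Big|\frac1n\sum_ik_{ij}W_{ij}-1\Big|^q.$$

**Lemma 10.** *On $\mathcal G$, for every admissible $W$,*

$$\big\langle(\sqrt P-\sqrt{pW})^2\big\rangle\lesssim\lambda^{-2}\Xi_2(W)+\lambda^{-1}\hat\tau,\qquad\big\langle P\,\mathbb 1\{P>8p\}\big\rangle\lesssim\lambda^{-6}\Xi_6(\mathbf 1)+\lambda^{-1}\hat\tau.$$

**Lemma 11.** *We have $\mathbb E\,\Xi_6(\mathbf 1)\lesssim\varepsilon^2/\log n$. There is also a random admissible $W$, equivariant under permutations of either sample, such that*

$$\mathbb E[\mathbb 1_{\mathcal G}\,\Xi_2(W)]\lesssim\lambda^{-4}\varepsilon^2,\qquad\int k(w-1)^2\lesssim\lambda^{-4}\varepsilon^2,$$

*where $w(x,y)=\mathbb E[W_{11}\mid x_1=x,\ y_1=y]$.*

To deduce the theorem, take this $W$. By (2.3), joint convexity of $(\sqrt u-\sqrt v)^2$, and exchangeability,

$$\pi_\star\big((\sqrt r-\sqrt w)^2\big)\le\mathbb E\big\langle(\sqrt P-\sqrt{pW})^2\big\rangle.\tag{4.2}$$

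The bracket is always $\lesssim1+m+\hat\tau$, so $\mathcal G^c$ contributes $\lesssim n^{-2}+\tau$. By Lemmas 10 and 11, $\mathcal G$ contributes $\lesssim\lambda^{-6}\varepsilon^2+\lambda^{-1}\tau$. Since $w$ is bounded, $\pi_\star((\sqrt w-1)^2)\lesssim\int k(w-1)^2+\tau$. The triangle inequality now gives the bound on $H_n^2$.

Next, (2.3) gives

$$\tilde\pi_n(r>16)\le8\pi_\star(r>16)+\mathbb E\langle P\,\mathbb 1\{P>8p\}\rangle.$$

The first term on the right is at most half of the left side. Hence

$$\tilde\pi_n(r>16)\lesssim\lambda^{-6}\varepsilon^2/\log n+\lambda^{-1}\tau+n^{-3},$$

and Lemma 8 completes the proof of Theorem 3.

*Proof of Lemma 8.* Where $r\le16$, we have $r\log r-r+1\le(r-1)^2\le25(\sqrt r-1)^2$. Elsewhere $r\log r-r+1\le r\log r$, and (2.3) gives

$$\log r\le\log n+\log(1/p)\le4B\log n+Bn^{-3}p^{-1/B}.$$

Integrate against $\tilde\pi_n$ over $\{r>16\}$ and apply (T). The second inequality follows because $r\le2(\sqrt r-1)^2$ on that set. □

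*Proof of Lemma 9.* Given $x_i$, the $i$th row average is a mean of $n$ iid variables in $[0,5m]$ with expectation one. Columns are similar. By Bernstein's inequality, all $2n$ averages lie within $\lambda/8$ of one, except with probability $4ne^{-cn\lambda^2/m}$.

Apply Lemma 1 with $t=\lambda/8$ to $X_i=k(x_i,\cdot)-1\in L^2(\nu)$. Here $\|X_i\|^2\le5m$, and (4.1) bounds the second moment operator by $(1-\lambda/2)^2\le1-3\lambda/4$. So, outside the exceptional event, the Gram matrix $(\nu(X_iX_l)/n)_{i,l}$ has norm at most $1-5\lambda/8$.

Now condition on such $x_1,\dots,x_n$. Let $Y_j=n^{-1/2}(k_{ij}-1)_{i\le n}$ if the $j$th column average is at most $2$, and let $Y_j=0$ otherwise. These vectors are iid with $\|Y_j\|^2\le10m+1\le12m$. Their second moment matrix is dominated by the Gram matrix. A second application of Lemma 1, together with the bound on column averages, gives

$$\big\|\big((k_{ij}-1)/n\big)_{i,j}\big\|_{\rm op}^2\le1-\lambda/2\le(1-\lambda/4)^2.$$

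The total failure probability is $\lesssim n^2e^{-cn\lambda^2/m}$, which is $\lesssim n^{-3}$ for small $c_0$. When $\hat\mu(u)=0$, expanding the square gives the claim with constant $(1-\lambda/8)-(1-\lambda/4)$. □

*Proof of Lemma 10.* Write $P_{ij}=p_{ij}W_{ij}e^{f_i-g_j}$, and let $q\in\{2,6\}$. Since $q/2$ is odd, we can add a common constant to $f$ and $g$ so that $\hat\mu(\chi(f)^{q/2})=0$. Put $u=\chi(f)$, $v=\chi(g)$, $S=\hat\mu(u^q)+\hat\nu(v^q)$, and

$$J=\big\langle(P_{ij}-p_{ij}W_{ij})(u_i^{q-1}-v_j^{q-1})\big\rangle.$$

Replacing $p$ by $k$ in this expression changes it by $O(\hat\tau)$. The marginal constraints on $P$ and Hölder's inequality then give

$$J\le\Xi_q(W)^{1/q}S^{1-1/q}+C\hat\tau.$$

For a lower bound, note that $|e^{f_i-g_j}-1|\gtrsim|f_i-g_j|\wedge2\ge|u_i-v_j|$. By monotonicity,

$$(e^{f_i-g_j}-1)(u_i^{q-1}-v_j^{q-1})\gtrsim(u_i-v_j)(u_i^{q-1}-v_j^{q-1})\gtrsim(u_i^{q/2}-v_j^{q/2})^2.$$

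The last step is Cauchy–Schwarz applied to $\int_{v_j}^{u_i}t^{q/2-1}dt$. Multiply by $p_{ij}W_{ij}$, average, replace $p$ by $k$, and apply Lemma 9. This gives $J\ge c\lambda S-C\hat\tau$. By Young's inequality,

$$S\lesssim\lambda^{-q}\Xi_q(W)+\lambda^{-1}\hat\tau.$$

For the first claim, take $q=2$. Considering separately the case $|f_i|,|g_j|\le1$ and its complement shows that

$$\big(\sqrt{P_{ij}}-\sqrt{p_{ij}W_{ij}}\big)^2\lesssim(P_{ij}+p_{ij})(u_i^2+v_j^2).$$

On $\mathcal G$, the average of the right side is $\lesssim S+\hat\tau$.

For the second claim, take $q=6$ and $W=\mathbf 1$. If $P_{ij}>8p_{ij}$, then $f_i-g_j>2$, so $u_i^6+v_j^6\ge1$. Hence $\langle P\,\mathbb 1\{P>8p\}\rangle\le S$. □

*Proof of Lemma 11.* **The linearized system.** Work on the disjoint union of the $x$-space and the $y$-space, with the measure $\mu+\nu$. Put $\bar k(x,y)=\bar k(y,x)=k(x,y)-1$, and put $\bar k=0$ for two points on the same side. Let $K$ be the self-adjoint operator with kernel $\bar k$.

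By (4.1), $\|K^j\|_{2\to2}\le(1-\lambda/2)^j$. For $j\ge1$, $K^j$ is the difference of the $j$th powers of the Markov operators with cross kernels $k$ and $1$. Thus $\|K^j\|_{\infty\to\infty}\le2$. Riesz–Thorin interpolation and the Neumann series give

$$\|(I+K)^{-1}\|_{2\to2}+\|(I+K)^{-1}\|_{4\to4}\lesssim\lambda^{-1}.$$

Put $s(x)^2=\nu(k(x,\cdot)^2)$ and $s(y)^2=\mu(k(\cdot,y)^2)$. Then $1\le s^2\le5m$, and Jensen's inequality gives $\|s\|_4^4\le2n^2\varepsilon^2$.

Let $G(\cdot,z)=(I+K)^{-1}\bar k(\cdot,z)$, defined pointwise by $G(\cdot,z)=\bar k(\cdot,z)-KG(\cdot,z)$. In each variable, $G$ integrates to zero against both $\mu$ and $\nu$. By Cauchy–Schwarz,

$$|KG(\cdot,z)(z')|\lesssim s(z)s(z')/\lambda.\tag{4.3}$$

For a fixed subcollection $\mathcal I$ of the $2n$ sample points, define

$$h_{\mathcal I}=\frac1n\sum_{z\in\mathcal I}\bar k(\cdot,z),\qquad A_{\mathcal I}=-\frac1n\sum_{z\in\mathcal I}G(\cdot,z),\qquad\text{so that}\quad A_{\mathcal I}+KA_{\mathcal I}=-h_{\mathcal I}.$$

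We omit $\mathcal I$ when all points are used. In particular, $1+h(x_i)$ and $1+h(y_j)$ are the row and column averages of $(k_{ij})$.

**Moments.** For $q\in\{4,6\}$, Rosenthal's inequality gives

$$\mathbb E\,h_{\mathcal I}(x)^q\lesssim(s(x)^2/n)^{q/2}+n^{1-q}\nu(k(x,\cdot)^q),$$

and likewise at points $y$. Integrating, and using $k,s^2\le5m\le5n/\log n$, we get

$$\mathbb E\|h_{\mathcal I}\|_4^4\lesssim\varepsilon^2,\qquad\mathbb E\|h_{\mathcal I}\|_6^6\lesssim\frac{\varepsilon^2}{\log n},\qquad\mathbb E\|A_{\mathcal I}\|_4^4\lesssim\lambda^{-4}\varepsilon^2.\tag{4.4}$$

On each side, $h$ depends only on the opposite sample. So $\mathbb E\,\Xi_6(\mathbf 1)=\mathbb E\|h\|_6^6$, which proves the first claim.

Split $A=A^{ij}+L^{ij}$, where $L^{ij}=A_{\{x_i,y_j\}}$. The function $A^{ij}$ has expectation zero and is independent of $(x_i,y_j)$. For $z\in\{x_i,y_j\}$, (4.3) gives

$$|L^{ij}(z)|+|KL^{ij}(z)|\lesssim\Delta_{ij}:=\frac{k_{ij}+s(x_i)^2+s(y_j)^2}{\lambda n}\lesssim1.$$

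Since $k$ satisfies (2.1), it follows for such $z$ that

$$\mathbb E[(1+k_{ij})\Delta_{ij}^2]\lesssim\lambda^{-2}\varepsilon^2,\qquad\mathbb E[(1+k_{ij})A(z)^4]\lesssim\lambda^{-4}\varepsilon^2.\tag{4.5}$$

**The matrix and its mean.** Define

$$W_{ij}=\Big(1+\tfrac12\chi(2A(x_i))\Big)\Big(1+\tfrac12\chi(2A(y_j))\Big)=:1+A(x_i)+A(y_j)+Q_{ij}.$$

This matrix is admissible and equivariant. Also $|Q_{ij}|\lesssim A(x_i)^2+A(y_j)^2$, so $\mathbb E[k_{ij}Q_{ij}^2]\lesssim\lambda^{-4}\varepsilon^2$. The terms involving $A^{11}$ vanish in conditional expectation, leaving

$$w(x_1,y_1)-1=L^{11}(x_1)+L^{11}(y_1)+\mathbb E[Q_{11}\mid x_1,y_1].$$

Jensen's inequality and (4.5) give the bound on $\int k(w-1)^2$.

**Marginal errors.** By symmetry, it suffices to treat the first row. Since $h+A=-KA$,

$$\frac1n\sum_jk_{1j}W_{1j}-1=h(x_1)A(x_1)+\frac1n\sum_jk_{1j}\big(Q_{1j}+L^{1j}(y_j)\big)-\frac1n\sum_jKL^{1j}(x_1)+\frac1n\sum_jT_j,$$

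where $T_j=k_{1j}A^{1j}(y_j)-KA^{1j}(x_1)$.

The first and third terms have second moment $\lesssim\lambda^{-2}\varepsilon^2$, by (4.4) and (4.5). On $\mathcal G$, the square of the second term is at most $\frac2n\sum_jk_{1j}(Q_{1j}+L^{1j}(y_j))^2$. This has expectation $\lesssim\lambda^{-4}\varepsilon^2$.

For the last term, write $T_j=\sum_zT_{j,z}$, where $z$ ranges over the sample points other than $x_1,y_j$, and

$$T_{j,z}=-\frac1n\Big(k(x_1,y_j)G(y_j,z)-\int k(x_1,y)G(y,z)\,d\nu(y)\Big).$$

Given $x_1$, this is centered separately in $y_j$ and in $z$. It is therefore orthogonal to every other such term, except possibly $T_{l,y_j}$ when $z=y_l$. Consequently,

$$\mathbb E\Big(\frac1n\sum_jT_j\Big)^2\le\frac2n\mathbb ET_1^2\le\frac2n\mathbb E\,\nu\big(s^2(A^{11})^2\big)\le\frac2n\|s\|_4^2\big(\mathbb E\|A^{11}\|_4^4\big)^{1/2}\lesssim\lambda^{-2}\varepsilon^2.\qquad\square$$

## 5 PROOFS OF PROPOSITION 4 AND THE COROLLARIES

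*Proof of Proposition 4.* By (2.3), $r\le1/2$ on $\{p>2n\}$. The first claim follows because $(1-2^{-1/2})^2\ge1/12$.

For the second, let $\xi_i=n^{-1}\sum_jp_{ij}$. Testing (2.2) at $(-\log\xi,0)$ gives $\hat\mu(a)+\hat\nu(b)\ge-\hat\mu(\log\xi)$. By Cauchy–Schwarz, Jensen's inequality, and $\mathbb E\xi_1=1$,

$$H_n\Big(\int p^{-1}\Big)^{1/2}\ge\int(\sqrt r-1)\ge\mathbb E\big\langle e^{(a_i+b_j)/2}-1\big\rangle\ge\frac12\mathbb E[\xi_1-1-\log\xi_1].$$

The last integrand is nonnegative. The central limit theorem given $x_1$ and Fatou's lemma yield $\liminf n\,\mathbb E[\xi_1-1-\log\xi_1]\ge\frac12\int(p-1)^2$. □

*Proof of Corollary 5.* Markov's inequality gives $\tau\le m^{1-q}\int p^q$. We also have $n^2\Psi\le m^{3-q}\int p^q$ for $q\le3$, and $n^2\Psi\le\int p^3$ always. The upper bounds follow from Theorem 3.

Conversely, suppose $\mathrm{KL}_n\le n^{-s+o(1)}$. Proposition 4 gives $\pi_\star(p>t)\le t^{-s+o(1)}$, so $\int p^q=\pi_\star(p^{q-1})$ is finite for $1<q<1+s$. □

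*Proof of Corollary 6.* (a) The density $p$ is bounded above and away from zero. Hence (T) holds, and (G) holds with $\lambda=\inf p$. Apply Corollary 5 and Proposition 4.

(b) Let both supports lie in the ball of radius $R$, and let $C_\mu<\infty$ be the Poincaré constant of $\mu$. For centered $g\in L^2(\nu)$, the function $u(x)=\pi_\star(g\mid x)$ has gradient $2\eta\,\mathrm{Cov}(g(y),y\mid x)$. Therefore

$$\|u\|_2^2\le4\eta^2R^2C_\mu\,\mathbb E\,\mathrm{Var}(g\mid x)=4\eta^2R^2C_\mu\big(\|g\|_2^2-\|u\|_2^2\big),$$

and (G) holds with $\lambda=c\eta^{-2}$.

The function $\log p(\cdot,y)$ is $4\eta R$-Lipschitz. Balls of radius $1/\eta$ centered in the body have $\mu$-mass at least $c\eta^{-d}$. So (2.1) gives $e^{-8\eta R^2}\le p\le C\eta^d$, and we may take $B=C\eta$. The first term of Theorem 3 is then at most $C\eta^{2d+13}/n^2$.

The second term vanishes unless $n/\log n\le C\eta^{d+4}$. In that case it is at most $C\eta^3\log n\le C\eta^{2d+11}\log^3(2\eta)/n^2$, which also satisfies the claimed bound.

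(c) The plan is a nondegenerate Gaussian (Janati et al., 2020), so (T) holds. The maximal correlation of a Gaussian pair is its largest canonical correlation, so (G) holds too. In standardized canonical coordinates with correlations $\rho_l$,

$$\log p=\text{const}+\frac14\sum_{l=1}^d\Big(\frac{\rho_l}{1+\rho_l}(x^l+y^l)^2-\frac{\rho_l}{1-\rho_l}(x^l-y^l)^2\Big).$$

Thus $\int p^q<\infty$ for $1<q<1+1/\rho$, and $\int p^{-1}<\infty$ when $\rho<1/2$. Under $\pi_\star$, $\log p$ is a constant plus $\frac12\sum_l\rho_l(Z_l^2-Z_l'^2)$ for independent standard normal variables. Hence $\pi_\star(p>t)=t^{-1/\rho+o(1)}$. Apply Corollary 5 and Proposition 4. □

## 6 PROOF OF THEOREM 7

After translating and rescaling, we may assume that $\mu,\nu$ are centered and $1$-subGaussian, and that $p=e^{\theta x\cdot y-\varphi(x)-\psi(y)}$ with $\theta=\kappa/2$. Extend $\varphi,\psi$ to convex functions on $\mathbb R^d$ through (2.1). Averaging the subGaussian inequality over a Gaussian $v$ gives

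$$\mu(e^{t\|x\|^2/2}),\ \nu(e^{t\|y\|^2/2})\le(1-t)^{-d/2},\qquad0\le t<1.\tag{6.1}$$

Since $\pi_\star(\log p)\ge0$, we have $\int\log(1/p)=\mu(\varphi)+\nu(\psi)\le\theta d$. Jensen's inequality in (2.1) gives $\varphi\ge-\nu(\psi)$ and $\psi\ge-\mu(\varphi)$. Substituting back gives $\varphi(x)\le\mu(\varphi)+\theta^2\|x\|^2/2$, and likewise for $\psi$. Hence

$$-\theta d-\tfrac12(\theta+\theta^2)(\|x\|^2+\|y\|^2)\le\log p(x,y)\le\theta d+\theta\,x\cdot y.\tag{6.2}$$

By (6.1) and Cauchy–Schwarz, (T) holds with $B=Cd(1+\kappa^2)$.

### 6.1 Upper Bound for $\kappa<1$

By (6.1) and (6.2),

$$\int p^q\le e^{q\theta d}(1-q^2\theta^2)^{-d/2}\qquad\text{for }1<q<2/\kappa.$$

In view of Corollary 5, it remains to prove (G) with $\lambda$ depending only on $d$ and $\kappa$.

Fix $q\in(2,2/\kappa)$. We may assume that the maximal correlation $\rho$ is at least $1/2$. Since $p\in L^2$, the conditional expectation operator is compact. So there are centered $f,g$ of unit norm with $\rho f=\pi_\star(g\mid x)$ and $\rho g=\pi_\star(f\mid y)$. Cauchy–Schwarz and Jensen's inequality give $\|f\|_q,\|g\|_q\le2\|p\|_q$.

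We also have $\int\log_+(1/p)\le\theta d+1$, so $(\mu\otimes\nu)(p<c)\le(\theta d+1)/\log(1/c)$ for $c<1$. By Hölder's inequality, some $c=c(d,\kappa)>0$ satisfies $\int(f-g)^2\mathbb 1\{p<c\}\le1$. Since $\int(f-g)^2=2$, we conclude that

$$2(1-\rho)=\int p\,(f-g)^2\ge c.$$

### 6.2 Upper Bound for $\kappa\ge1$

Here a weak Poincaré inequality replaces the spectral gap. Put $\kappa'=(1+\delta)\kappa$. Write $u\preceq v$ when $u\le C_{d,\delta}(\kappa\log n)^{Cd}v$ for a numerical $C$.

Let $R^2=16d\log n$. By (6.1), each marginal has mass at most $n^{-3}$ outside the ball of radius $R$. Partition this ball into $N\preceq1$ cells of diameter at most $1/(\kappa^2R)$, and put $\zeta=2\log(Nn^2)/n\preceq1/n$. Let $\mathcal E$ be the event that the following hold for $\hat\mu$, and likewise for $\hat\nu$:

1. All sample points lie in the ball.
2. $\hat\mu(\|x\|^2\le8d)\ge3/4$.
3. $\hat\mu(U)\le2\mu(U)+\zeta/2$ for every cell $U$.

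A union bound, Hoeffding's inequality and Chernoff's bound give $\mathbb P(\mathcal E^c)\lesssim n^{-2}$. Each condition involves only one sample, and $\langle p\rangle$ has conditional mean one given either sample. So $\mathbb E[\langle p\rangle\mathbb 1_{\mathcal E^c}]\lesssim n^{-2}$ as well.

The convex functions $\varphi,\psi$ oscillate by $\lesssim\kappa^2R^2$ on the ball of radius $2R$. They are therefore $C\kappa^2R$-Lipschitz on the ball of radius $R$. On $\mathcal E$, the empirical potentials are $\theta R$-Lipschitz, by their marginal equations. Thus $p$ and $P$ vary by at most a numerical factor on each product of cells. Moreover, on $\mathcal E$, (6.2) and the row constraints give $\max_{i,j}|\log(P_{ij}/p_{ij})|\preceq1$.

**Lemma 12.** *On $\mathcal E$, let $f,g\in\mathbb R^n$ satisfy $\max_{i,j}|f_i-g_j|\le M$, where $M\ge1$. Put $\mathcal D=\langle P_{ij}(f_i-g_j)^2\rangle$. After adding a suitable common constant to $f$ and $g$,*

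$$\hat\mu(f^2)+\hat\nu(g^2)\preceq M^2\big(\mathcal D^{2/(1+\kappa')}+1/n\big).$$

We first deduce (3.1). Define $\Xi$ like $\Xi_2(\mathbf 1)$, with $p$ in place of $k$. Let $p_R$ equal $p$ when both arguments lie in the ball, and zero otherwise. For $x$ in a cell $U$, (2.1) gives $p_R(x,y)\lesssim1/\mu(U)$. Hence $\int p_R^2\lesssim N$, and

$$\mathbb E[\mathbb 1_{\mathcal E}\,\Xi]\lesssim\frac1n\int p_R^2+n^{-3}\preceq\frac1n.$$

Write $P_{ij}=p_{ij}e^{f_i-g_j}$ and $J=\langle(P_{ij}-p_{ij})(f_i-g_j)\rangle$. Then $\langle(\sqrt P-\sqrt p)^2\rangle\le J$. On $\mathcal E$ we also have $\mathcal D\preceq J$, because $t(1-e^{-t})\ge t^2/(1+|t|)$. The marginal constraints, Cauchy–Schwarz and Lemma 12 give

$$J\preceq\Xi^{1/2}\big(J^{1/(1+\kappa')}+n^{-1/2}\big),\qquad\text{and so}\qquad J\preceq\Xi^{(1+1/\kappa')/2}+(\Xi/n)^{1/2}.$$

Both powers of $\Xi$ are at most one. Jensen's inequality and (4.2) with $W=\mathbf 1$ yield $H_n^2\preceq n^{-(1+1/\kappa')/2}$. Lemma 8 now gives (3.1).

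*Proof of Lemma 12.* Consider the bipartite graph on $x$-cells $U$ and $y$-cells $V$, with edge weights $\hat\pi_n(U\times V)$. By condition 2, some edge $(U_0,V_0)$ has weight at least $1/(2N^2)$ and has both cells meeting the ball of radius $\sqrt{8d}$. Shift $f,g$ so that $g$ averages to zero over the sample points in $V_0$. Then $|f|,|g|\le2M$.

Cells of empirical mass less than $N\zeta$ contribute $\lesssim M^2N^2\zeta\preceq M^2/n$ in total. Now let $w=\hat\mu(U)\ge N\zeta$, and choose $V$ with $\hat\pi_n(U\times V)\ge w/N$. Condition 3 gives $\mu(U),\nu(V)\ge w/(4N)$. Apply (6.1) with $t=(1+\delta)^{-1/2}$, together with $(a+b)^2\le a^2/t+b^2/(1-t)$. For $(x,y)\in U\times V$ and $(x_0,y_0)\in U_0\times V_0$, this gives

$$\|x-x_0\|^2,\ \|y-y_0\|^2\le2(1+\delta)\log(N/w)+C_{d,\delta}.$$

At sample points, the Gibbs form of $P$ implies

$$P(x,y_0)P(x_0,y)=P(x,y)P(x_0,y_0)\,e^{-\theta(x-x_0)\cdot(y-y_0)}.\tag{6.3}$$

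Sum this identity over the four cells. For some $c=c(d,\delta)\in(0,1/2]$, we obtain

$$\hat\pi_n(U\times V_0)\,\hat\pi_n(U_0\times V)\ge\frac w{2N^3}\Big(\frac{cw}N\Big)^{\kappa'}\ge\gamma^2,\qquad\gamma:=\Big(\frac{cw}{N^3}\Big)^{(1+\kappa')/2}.$$

One of these two edges has weight at least $\gamma$. So do $(U,V)$ and $(U_0,V_0)$, since $\kappa'\ge1$. Hence $U$ is joined to $V_0$ by a walk of one or three edges, each of weight at least $\gamma$.

Choose an independent uniform sample point in each cell of the walk, and evaluate $f$ or $g$ there. Since $P$ is constant up to a numerical factor on products of cells, consecutive values differ by $\lesssim\mathcal D/\gamma$ in mean square. The last value is centered and independent of the first. So the mean of $f^2$ on $U$ is $\lesssim\mathcal D/\gamma$, and

$$\hat\mu(f^2\mathbb 1_U)\lesssim wM^2\min(1,\mathcal D/\gamma)\le wM^2(\mathcal D/\gamma)^{2/(1+\kappa')}\preceq M^2\mathcal D^{2/(1+\kappa')}.$$

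For a $y$-cell of empirical mass at least $N\zeta$, the same argument gives a walk of two edges to $V_0$ and the same bound. Summing over cells proves the lemma. □

### 6.3 Lower Bounds

Corollary 6(a), applied to the uniform law on the unit ball, gives $\mathcal R_n\ge cn^{-2}$ for large $n$. For the other regimes, take

$$\mu=\nu=(1-t)\delta_0+t\delta_z,\qquad\|z\|^2=2\log(1/t),\qquad t\le1/4.$$

This law is $1$-subGaussian by Lemma 2, and centering it does not affect the error. The common mass $u$ of $(0,z)$ and $(z,0)$ under $\pi_\star$ solves

$$(t-u)(1-t-u)=u^2t^{-\kappa}.$$

Suppose $\kappa\le1$. Considering the cases $u\ge t/2$ and $u<t/2$ shows that $t-u\ge t^{2-\kappa}/4$. With $t=(16n)^{-1/\kappa}$, we get $p(z,z)\ge4n$. Proposition 4 then gives $H_n^2\ge(16n)^{1-2/\kappa}/48$.

Suppose $\kappa>1$, and take $t=(64n)^{-1/\kappa}$. Then

$$\pi_\star(x\ne y)=2u\le2t^{(1+\kappa)/2}=\tfrac14\sqrt{t/n}.$$

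Any coupling of the empirical measures moves mass at least $|\hat\mu(\{z\})-\hat\nu(\{z\})|$. Since $t\to0$ and $nt\to\infty$, the central limit theorem shows that its expectation is asymptotic to $2\sqrt{t/(\pi n)}$. Hence $\tilde\pi_n(x\ne y)\ge\sqrt{t/n}$ for large $n$, and

$$H_n^2\ge\tfrac14\sqrt{t/n}\gtrsim n^{-1/2-1/(2\kappa)}.$$

To obtain examples with finite entropy, replace each two-point variable $X$ by $\sqrt{1-\beta^2}\,X+\beta Z$, where $Z$ is independent and uniform on the unit ball. The new law is still $1$-subGaussian. Fix $n$ and let $\beta\to0$. The $2\times2$ table of cluster masses of $\pi_\star$ keeps its margins, and its cross ratio converges by the population version of (6.3). So $\pi_\star$ converges weakly to the two-point plan. The laws $\tilde\pi_n$ also converge weakly, by continuity of positive matrix scaling. Relative entropy is jointly lower semicontinuous, so the lower bounds pass to $\mathcal R_n$. This proves Theorem 7. □

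## 7 CONCLUSION

Averaging over fresh batches cancels the leading fluctuation of the empirical plan. The plug-in sampler can therefore converge at rate $n^{-2}$, and it does so for all compactly supported marginals. Over subGaussian marginals, its worst-case exponent is exactly (1.2).

Two questions remain. We do not expect the factor $\lambda^{-6}$ in Theorem 3, or the resulting power of $\eta$ in Corollary 6(b), to be optimal. We have also not identified the subpolynomial factors in Theorem 7 for $\kappa\ge2/3$.
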